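# The Rest Shift Polytope of the Staff Rostering Problem: All Facets on Three Consecutive Weeks, and Facets with Exponential Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the polytope of Felici and Gentile's Relaxed Rest Shift Subproblem. Its vertices are the cyclic rosters of $n\ge4$ weeks with two rest days per week, at most five consecutive working days, and a Sunday rest in any four consecutive weeks. We determine all facets that can be written on a set of weeks containing no four consecutive ones. There are exactly $31n$, of which the three classes of Felici and Gentile provide $13n$. Together with the weekly equations, these inequalities completely describe the polytope once enough Sundays are fixed as rests to satisfy the Sunday rule. For the whole polytope, both the number of facets and the size of the integer coefficients they require are $2^{\Theta(n)}$. Consequently, every formulation in the same variables with polynomially bounded integer coefficients has Chvátal rank $\Omega(n/\log n)$.

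*Key words:* Integer Programming, Facets, Convex Hull, Rostering Problems.

## 1. Introduction

A cyclic roster for $n$ workers is a circular sequence of $n$ weeks, which each worker follows from a different starting week. Felici and Gentile [3] designed such rosters under three rules:

- each week has exactly two rest days;
- nobody works more than five days in a row;
- any four consecutive weeks contain a Sunday rest.

Their objective rewards consecutive rest days, so their model has a variable for each rest day and one for each two consecutive rest days. The convex hull of the solutions, with work shifts and daily demands left out, is the polytope $\mathcal P$ of the *Relaxed Rest Shift Subproblem*. Their main polyhedral results [3, Theorems 4.3, 4.5 and 4.6] give three classes of facets of $\mathcal P$. All have coefficients $0,\pm1$ and involve at most two consecutive weeks.

Call a facet *short* if it is induced by an inequality whose variables refer only to days in a set of weeks with no four consecutive members. This includes every facet on at most three consecutive weeks. For $n\ge4$ we prove the following.

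- **All short facets** (Theorem 4.6). There are exactly 31 per week. Thirteen come from the three classes of [3], ten are bounds or linearization constraints, and eight do not appear in [3].
- **A convex hull theorem** (Theorem 4.5). If a Sunday is fixed as a rest in every four consecutive weeks, the short facets and the weekly equations describe the resulting face of $\mathcal P$.
- **The order of growth of the other facets** (Theorems 5.3 and 5.4). Let $n\ge7$ and $k=\lfloor(n-3)/4\rfloor$. Then $\mathcal P$ has at least $2^{k-1}$ facets, and one facet needs an integer coefficient of at least $2^{k-1}$. Both quantities are at most $2^{O(n)}$.

We do not list all facets of $\mathcal P$. The third result shows that no list of inequalities with small coefficients can be complete.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats the short facets, and Section 5 constructs the facets with large coefficients.

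## 2. Literature review

The closest work is [3], and we know of no later study of the facets of $\mathcal P$. Our comparisons and numbering refer to the report version of [3]; we have not seen the full text of the journal version.

Network models for rotating schedules appear in Balakrishnan and Wong [1]. Queyranne and Wolsey [9] describe the convex hull of on/off sequences with bounded run lengths. Kalinowski, Lidén and Waterer [6] give extended formulations and some facets in the cyclic case. The last two papers have neither a weekly number of rests nor a Sunday rule. Flow formulations for regular languages are given by Fiorini and Pashkovich [4]. The network used for our upper bounds is an instance of the constructions in [4, 6].

Several other tools are classical. The one-week part of our system is closely related to the edge polytopes of Ohsugi and Hibi [8]. Our convex hull proof uses Madow's systematic sampling [7] and Gale's supply–demand theorem [5]. General 0/1 polytopes are known to admit huge facet coefficients (see [11]); our contribution is to show that exponential ones occur in $\mathcal P$. Bounding the Chvátal rank through the facet normals alone is an idea developed by Bogart, Raymond and Thomas [2].

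## 3. Integer Programming Formulation

Throughout, $n\ge4$, weeks are indexed modulo $n$, and days run from 1 (Monday) to 7 (Sunday). The binary variable $x_{p,d}$ indicates a rest on day $d$ of week $p$. We put $y_{p,d}=x_{p,d}x_{p,d+1}$ for $d\le6$, and $y_{p,7}=x_{p,7}x_{p+1,1}$. A *roster* is such a vector $(x,y)$ that has a rest in any six consecutive days and satisfies, for all $p$,

$$\sum_{d=1}^7x_{p,d}=2, \tag{1}$$

$$\sum_{i=0}^3x_{p+i,7}\ge1. \tag{2}$$

The polytope $\mathcal P\subset\mathbb R^{14n}$ is the convex hull of the rosters.

A week with rests on days $a<b$ has the *pattern* $ab$. The pattern is a *pair* if $b=a+1$, and is *split* otherwise. The five-day rule says exactly that

$$ab\text{ may be followed by }a'b'\quad\Longleftrightarrow\quad a'<b.$$

In particular, the pattern 17 may precede and follow every pattern.

For a linear form $c=\alpha y+\beta x$, let $f_p(ab)$ be $\beta_{p,a}+\beta_{p,b}$, increased by $\alpha_{p,a}$ if $ab$ is a pair. Let $\eta_p=\alpha_{p,7}$. On a roster with patterns $\pi_1,\dots,\pi_n$,

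$$c=\sum_pf_p(\pi_p)+\sum_p\eta_py_{p,7}.$$

Adding a multiple of (1) adds a constant to $f_p$. We regard a set of split patterns as a graph on the seven days.

**Lemma 3.1.** *Let $\Gamma$ be a set of split patterns. The vectors $(\alpha_{p,1},\dots,\alpha_{p,6},\beta_{p,1},\dots,\beta_{p,7})$ for which $f_p$ vanishes on $\Gamma$ and on all pairs form a space whose dimension is the number of bipartite components of $\Gamma$, isolated days included.*

*In particular, if $\Gamma$ is connected and contains a triangle, and $f_p$ is constant on $\Gamma$ and the pairs together, then $f_p$ comes from a multiple of (1).*

*Proof:* The equations $\beta_{p,a}+\beta_{p,b}=0$ for $ab\in\Gamma$ leave one degree of freedom on each bipartite component and none on the others. The pairs then determine $\alpha_{p,1},\dots,\alpha_{p,6}$. For the second statement, subtract the constant by means of (1). □

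## 4. The Short Facets

When a week is fixed we omit its index, and primes refer to the next week.

### Inequalities on one week

Define

$$z_1=x_1-y_1,\qquad z_d=x_d-y_{d-1}-y_d\ \ (2\le d\le6),\qquad z_7=x_7-y_6,\qquad \rho=1-\sum_{d=1}^6y_d.$$

Equation (1) becomes $\sum_dz_d=2\rho$. Consider the 19 inequalities

$$y_d\ge0\qquad(1\le d\le6), \tag{3}$$

$$z_d\ge0\qquad(1\le d\le7), \tag{4}$$

$$z_d+z_{d+1}\le\rho\qquad(1\le d\le6). \tag{5}$$

### Inequalities on two consecutive weeks

Let the two weeks have patterns $ab$ and $a'b'$. The following forms estimate the indicators of $b\le e$ and $a'\ge e$ from below.

| Form | Range of $e$ | Estimates | Exceptional days |
|---|---|---|---|
| $L_e^0=\sum_{d<e}y_d$ | $2,3,4$ | $b\le e$ | $1,\dots,e$ |
| $L_e^1=1-\sum_{d>e}x_d+\sum_{e<d\le6}y_d$ | $3,4,5,6$ | $b\le e$ | $e+1,\dots,7$ |
| $R_e^0=\sum_{e\le d\le6}y'_d$ | $4,5,6$ | $a'\ge e$ | $e,\dots,7$ |
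| $R_e^1=1-\sum_{d<e}x'_d+\sum_{d\le e-2}y'_d$ | $2,3,4,5$ | $a'\ge e$ | $1,\dots,e-1$ |

*Table 1: Lower estimates for the two indicators*

Counting the rests on the exceptional days shows the following. On a split pattern with both days exceptional, the form equals its indicator minus one. On every other pattern it equals its indicator, and we call it *exact* there.

Consider the inequalities

$$y_7\ge0, \tag{6}$$

$$x_7+x'_1\le1+y_7, \tag{7}$$

$$L_e^i+y_7+R_e^j\le1, \tag{8}$$

where (8) is taken whenever both forms occur in Table 1. For $e=2,\dots,6$ this gives $1,2,4,2,1$ inequalities. Thus (3)–(8) comprise 31 inequalities per week. Let $\mathcal Q$ be the polyhedron defined by (1) and (3)–(8) for all weeks.

**Proposition 4.1.** *The inequalities (3)–(8) are valid for $\mathcal P$.*

*Proof:* A pair has $z=0$ and $\rho=0$, while a split pattern has $z=x$ and $\rho=1$. This gives (4) and (5). Inequalities (3), (6) and (7) are immediate. For (8), the events $b\le e$, $(b,a')=(7,1)$ and $a'\ge e$ are mutually exclusive, since $a'<b$ and $2\le e\le6$. □

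**Theorem 4.2.** *The inequalities (3)–(8) induce $31n$ distinct facets of $\mathcal P$.*

*Proof:* As in [3], we use the indirect method. Fix one inequality, and let $I$ consist of its week for (3)–(5), and of its two weeks for (6)–(8). Suppose that $\alpha y+\beta x=\alpha_0$ holds on all tight rosters. We show that this equation is a combination of (1) and of the inequality taken with equality.

*First step: the weeks outside $I$.* There are tight choices of patterns on $I$ with first rest on Monday, with first rest on Tuesday, with last rest on Saturday, and with last rest on Sunday. They are found among:

- 16 and 27, for (3);
- the pairs, for (4) and (5);
- $(16,16)$ and $(26,17)$, for (6);
- $(17,16)$ and $(27,17)$, for (7) and (8).

Take consecutive weeks $q,q+1$ that are not both in $I$. Let the left part be $I$ if $q\in I$, and $\{q\}$ otherwise. Define the right part likewise from $q+1$. Fill the left part in two ways, ending on Saturday and on Sunday. Fill the right part in two ways, starting on Monday and on Tuesday. Use tight choices on $I$, and patterns among 16, 17, 27 on a single week outside $I$.

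If $I$ is neither part, fix one tight choice on it. When it adjoins the left or right part, it is compatible with the choices 16, 17 on the left and 17, 27 on the right. Give all remaining weeks the pattern 17. At most three weeks lack a Sunday rest, so we obtain four tight rosters. Since $n\ge4$, only $y_{q,7}$ depends on both parts. The alternating sum of the four equations gives $\eta_q=0$.

Now let $q\notin I$. At most one neighbour of $q$ belongs to $I$. Use 17 outside $I\cup\{q\}$, and choose the patterns on $I$ so that week $q-1$ ends on Sunday and week $q+1$ starts on Monday. Every pattern in week $q$ then gives a tight roster, so $f_q$ is constant. By Lemma 3.1 we can remove the coefficients of week $q$ using (1).

With $I$ empty, this argument shows that (1) generates all equations of $\mathcal P$, as in [3, Proposition 4.1].

*Second step: inequalities (3)–(5).* Using (1), assume $\alpha_0=0$. It suffices to show that the forms on one week vanishing on the tight patterns make up a one-dimensional space. Let $G$ be the graph of all split patterns. It has minimum degree four and contains the triangles $\{1,3,5\}$ and $\{2,4,6\}$. Hence $G$ and each $G-d$ are connected and contain a triangle. We apply Lemma 3.1.

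- For (3), all patterns except one pair are tight. The value on that pair determines the form.
- For (4), the pairs and the edges of $G-d$ are tight. The only bipartite component is the isolated day $d$.
- For (5), the pairs and the edges of $G$ with one end in $\{d,d+1\}$ are tight. These edges form a connected bipartite graph on all seven days.

*Third step: inequalities (6)–(8).* Subtract a multiple of the inequality so that the coefficient of $y_7$ is zero. Then $f(\pi)+f'(\pi')$ is constant on the tight choices $(\pi,\pi')$. It suffices to show that $f$ and $f'$ are constant.

For (6), use $(\pi,27)$ for $\pi\ne12$ and $(16,\pi')$ for $\pi'\ne67$, followed by $(12,17)$ and $(17,67)$. For (7), use $(\pi,17)$ and $(17,\pi')$ for all $\pi,\pi'$.

For (8), let $X$ and $X'$ be the sets of patterns on which $L_e^i$ and $R_e^j$ are exact. Both contain 17 and all pairs. A pattern $ab\in X$ gives a tight choice when followed by 17 if $b\le e$, and when followed by the pair $(e,e+1)$ if $b>e$. The choice $(17,17)$ is also tight, so $f'$ has the same value on 17 and on $(e,e+1)$. Hence $f$ is constant on $X$.

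A pattern $a'b'\in X'$ gives a tight choice when preceded by 17 if $a'\ge e$, and when preceded by the pair $(e-1,e)$ if $a'<e$. Hence $f'$ is constant on $X'$.

By the ranges in Table 1, each of $X,X'$ contains either all split patterns with second day at least 5, or all those with first day at most 3. These graphs are connected and contain the triangles $\{1,5,7\}$ and $\{1,3,7\}$, respectively. Lemma 3.1 completes the step.

Finally, (1) does not involve $y$. Each inequality has a nonzero $y$-part, so its face is proper and is therefore a facet. When all are written with the sign $\le$, no two $y$-parts are positively proportional, except those of (6) and (7) for the same week. The left-hand sides of these two differ by $x_7+x'_1$, which is not a combination of the left-hand sides of (1). So the facets are distinct. □

Inequalities (4) for $2\le d\le6$ form the class (10) of [3], and (5) is the class (13) of [3]. The cases $e=6$ and $e=2$ of (8) are (15) and (16) of [3]. The eight cases with $e=3,4,5$ do not appear there. Two examples are

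$$y_1+y_2+y_7+y'_1\le x'_1+x'_2,\qquad y_1+y_2+y_3+y_7+y'_4+y'_5+y'_6\le1.$$

The two inequalities (14) of [3], appended there to the second class, read $z_1\le\rho$ and $z_7\le\rho$. They do not induce facets, since each is the sum of an inequality (4) and an inequality (5).

### Completeness of the list

We represent points of $\mathcal Q$ as expectations of random patterns.

**Lemma 4.3.** *Fix a point of $\mathcal Q$. For each week there is a random pattern whose expected values of $x_1,\dots,x_7,y_1,\dots,y_6$ are those of the point. These random patterns can be chosen so that any two consecutive weeks satisfy*

$$\Pr(b\le e)+y_7+\Pr(a'\ge e)\le1\qquad(2\le e\le6). \tag{9}$$

*Proof:* Choose the pair $(d,d+1)$ with probability $y_d$. The remaining probability is $\rho\ge0$. Partition $[0,2\rho)$ into consecutive half-open intervals $J_1,\dots,J_7$ of lengths $z_1,\dots,z_7$. With probability $\rho$, draw $t$ uniformly from $[0,\rho)$ and choose $ab$ with $t\in J_a$ and $t+\rho\in J_b$. By (5), this pattern is split. Day $d$ belongs to a split pattern with probability $z_d$, so the expectations are correct.

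Among the split patterns produced, every first day is at most every second day. Thus two of them cannot lie on opposite sides of a cut between consecutive days.

If $L_e^0$ and $L_e^1$ both occur in Table 1, their exceptional sets are the two sides of such a cut. One of them is therefore exact with probability one. If only one occurs, its exceptional set consists of at most two consecutive days, and it is always exact. In either case $\Pr(b\le e)=L_e^i$ for some available $i$. Likewise $\Pr(a'\ge e)=R_e^j$ for some available $j$. So (9) follows from (8). □

**Lemma 4.4.** *For two consecutive weeks, the distributions of $b$ and $a'$ in Lemma 4.3 have a joint distribution in which $a'<b$ always holds and $\Pr(b=7,\,a'=1)=y_7$.*

*Proof:* By (6) and the cases $e=2,6$ of (9), we have $0\le y_7\le\min\{\Pr(b=7),\Pr(a'=1)\}$. Put mass $y_7$ on $(7,1)$. Let $m,m'$ be the remaining marginal masses, each of total $1-y_7$. They must be joined through the *allowed* couples $(b,a')$, namely those with $a'<b$ other than $(7,1)$.

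By the supply–demand theorem [5], this is possible if and only if $m(U)+m'(V)\le1-y_7$ whenever $U\times V$ contains no allowed couple. We may assume $U$ and $V$ nonempty. If $7\in U$ or $1\in V$, then $U=\{7\}$ and $V=\{1\}$, and the condition is (7). Otherwise $e=\max U$ satisfies $2\le e\le\min V\le 6$, and the condition follows from (9). □

The two lemmas produce compatible random patterns along any non-cyclic run of weeks. Draw the first pattern. Given its last day, draw the next first day by Lemma 4.4. Given that day, draw the rest of the next pattern by Lemma 4.3, and continue. Every variable internal to the run has the prescribed expectation.

**Theorem 4.5.** *Let $S$ be a set of weeks meeting every four consecutive weeks. Then*

$$\mathcal P\cap\{x_{p,7}=1:p\in S\}=\mathcal Q\cap\{x_{p,7}=1:p\in S\}.$$

*In particular, every point of $\mathcal Q$ that satisfies (2) and has integer Sunday variables $x_{p,7}$ belongs to $\mathcal P$.*

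*Proof:* One inclusion is Proposition 4.1. For the other, take a point on the right and assume, after rotation, that $n\in S$. Draw patterns along weeks $1,\dots,n$. Every week of $S$ has a Sunday rest with probability one, so (2) holds and week $n$ may precede week 1.

The last day of week $n$ is constant, so it has only one joint distribution with the first day of week 1. By Lemma 4.4, the expectation of $y_{n,7}$ is correct too. The point is thus the expectation of a random roster. □

The "hole rule" of [3, Section 7] branches by fixing the Sunday rests. After this branching, Theorem 4.5 shows that no inequality valid for $\mathcal P$ can strengthen (1) and (3)–(8).

**Theorem 4.6.** *The short facets of $\mathcal P$ are exactly the $31n$ facets induced by (3)–(8).*

*Proof:* These facets are short. Conversely, let a facet $F$ be induced by an inequality on a set $S$ of weeks with no four consecutive members. Given a point of $\mathcal Q$, draw patterns along each maximal run of $S$ and put 17 in all other weeks. This gives a random roster whose expectation agrees with the point on every variable of the inequality. Hence the inequality is valid for $\mathcal Q$.

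It is tight on $F\subset\mathcal Q$. By linear programming duality, it is a nonnegative combination of (3)–(8) plus multiples of (1). Some inequality has a positive multiplier, because $F\ne\mathcal P$. That inequality is tight on $F$, so it induces $F$. □

## 5. Facets with Exponential Coefficients

Let $k\ge1$ and $n\ge4k+3$. Label weeks $1,\dots,4k+2$ by $A,B,C,D,A,B,\dots$, and call weeks $4i-3,\dots,4i$ *month $i$*. We construct facets in which a coefficient is either copied or halved from each month to the next.

### Blocks

A *block* is a sequence of one to four compatible patterns in specified consecutive weeks, of which the last, and only the last, contains Sunday. For example, $B[13,27]$ starts in a week $B$ and ends in the next week. Rosters are exactly the cyclic concatenations of blocks.

The *weight* of a block under a form $c$ is the sum of the values $f_p$ of its patterns, plus $\eta_{q-1}$ if it starts with a Monday rest in week $q$. The value of $c$ on a roster is the sum of the weights of its blocks.

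Call $c$ *normalized* if $f_p(67)=0$ for all $p$. Every form can be normalized in a unique way using (1). For a normalized form, the weight of a block is the value of its *completion*, the roster with 67 in all other weeks.

Let $\mathcal K$ be the cone of normalized forms that are nonnegative on $\mathcal P$. Its members represent the valid inequalities that are tight at the roster with 67 in every week. They give every block nonnegative weight. By linear programming duality and uniqueness of normalization, each member of $\mathcal K$ is a sum of members that induce facets.

Let $\mathcal T$ consist of the following blocks for $i=1,\dots,k$, with $T_{13}$ omitted for $i=k$. Letters denote weeks of month $i$, and primed letters denote weeks of month $i+1$.

$$
\begin{array}{lll}
T_1=A[45,23,27], & T_2=A[45,23,25,27], & T_3=A[45,23,25,47],\\
T_4=A[46,56,56,57], & T_5=B[12,13,27], & T_6=B[13,25,34,17],\\
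T_7=B[13,25,45,47], & T_8=C[56,57], & T_9=C[34,34,17],\\
T_{10}=C[25,45,45,27], & T_{11}=C[34,25,45,27], & T_{12}=D[12,17],\\
T_{13}=D[12,16,56,27], & T_{14}=A'[45,27]. &
\end{array}
$$

We also use the blocks $E_i=B[13,27]$ and $H_i=B[12,13,25,47]$, starting in month $i$.

**Lemma 5.1.** *Suppose that $c=\alpha y+\beta x$ gives weight zero to all blocks of $\mathcal T$, and put $\mu_i=-\alpha_{4i,4}$. Then, for $2\le i\le k$, the weights of $E_i$ and $H_i$ are*

$$c(E_i)=\mu_{i-1}-\mu_i,\qquad c(H_i)=2\mu_i-\mu_{i-1}.$$

*Proof:* Fix $1\le i\le k$. Write $A_{ab}$ for the value of $f$ on the pattern $ab$ in week $A$, and similarly for the other weeks. Put $m=-(\eta_{4i-3}+B_{13})$. The zero weights give, in order:

- from $T_{10},T_{11},T_{14}$: $\ C_{25}=-D_{45}$ and $C_{34}=-D_{25}$;
- from $T_7$: $\ A'_{47}=m$;
- from $T_6,T_9$: $\ C_{25}-C_{34}=m$, hence $D_{25}-D_{45}=m$;
- from $T_2,T_3$: $\ D_{27}=D_{47}$;
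- from $T_1,T_2$: $\ C_{27}=D_{27}-D_{45}$.

By the definition of $f$,

$$\alpha_{4i,4}=D_{45}+D_{27}-D_{25}-D_{47}. \tag{10}$$

Thus $m=\mu_i$. Subtracting the zero weight of $T_5$ from that of $H_i$, we get

$$c(E_i)=C_{27}-\mu_i,\qquad c(H_i)=D_{25}+A'_{47}-D_{27}=2\mu_i-C_{27}.$$

It remains to show that $C'_{27}=\mu_i$ for $i<k$. Blocks $T_4,T_8$ of month $i+1$ give $B'_{56}=-A'_{46}$. Blocks $T_{12},T_{13}$ of month $i$ then give

$$C'_{27}=A'_{17}-A'_{16}+A'_{46}=A'_{47}=\mu_i.$$

The middle equality holds because all four patterns are split. □

### A family of valid inequalities

**Proposition 5.2.** *Let $\gamma_1,\dots,\gamma_k>0$ satisfy $\gamma_i\le\gamma_{i-1}\le2\gamma_i$ for $2\le i\le k$. Some $c\in\mathcal K$ gives weight zero to all blocks of $\mathcal T$ and has $\alpha_{4i,4}=-\gamma_i$ for all $i$.*

*Proof:* We define a form, prove that it is nonnegative on a face, and lift it.

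*First step: the form.* Put $\gamma_0=\gamma_1$, and $\gamma_i=\gamma_k$ for $i>k$. In month $i$ write $\theta=\gamma_{i-1}$ and $\mu=\gamma_i$. Thus $\mu\le\theta\le2\mu$, and the next month's $\theta$ is the present $\mu$. Table 2 gives each labelled week a menu of patterns with values.

| Week | Patterns with nonzero value | Patterns with value 0 |
|---|---|---|
| $A$ | $16\mapsto-\theta,\ \ 47\mapsto\theta$ | 17, 45, 46, 67 |
| $B$ | $13\mapsto-\mu,\ \ 23\mapsto-\theta$ | 12, 27, 56, 67 |
| $C$ | $13\mapsto-\theta,\ \ 27\mapsto\theta,\ \ 34\mapsto-\mu$ | 25, 56, 67 |
| $D$ | $25,34\mapsto\mu,\ \ 27,47\mapsto\theta$ | 12, 45, 57, 67 |

*Table 2: Menus and values*

These values can be realized by forms $f_p$. Values on pairs are unrestricted. In weeks $B,C,D$, the split patterns form a forest or a triangle with a pendant edge, so their incidence vectors are independent. In week $A$, take $\beta_1=\beta_7=0$, $\beta_4=\theta$ and $\beta_6=-\theta$.

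Set all $\eta_p$ and all coefficients in unlabelled weeks to zero. The resulting form $c^0$ is normalized. Substitution shows that $T_1,\dots,T_{14}$ have weight zero, and (10) gives $\alpha_{4i,4}=-\gamma_i$.

*Second step: the face.* Impose $x_{1,1}=0$, and $y_{p,6}=1$ in every unlabelled week. In each labelled week, impose $y_d=0$ for the pairs outside its menu, and $z_d=0$ for the days in no split pattern of its menu. Impose equality in (5) for $d=6$ in weeks $A$, and for $d=1,2$ in weeks $B$ and $C$. These conditions define a face on which only menu patterns can occur, apart from 24 in weeks $D$.

On this face, the following inequalities are valid for consecutive labelled weeks. Primed variables belong to the second week.

$$
\begin{array}{ll}
A\to B:\quad y_4+y_7+y'_5+y'_6\le1,\qquad & B\to C:\quad y_1\le x'_1,\\[2pt]
C\to D:\quad y_7\le x'_1, & D\to A:\quad y_1+y_3\le x'_1.
\end{array}
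$$

The first three hold on all rosters. The last holds because no pattern in the menu of $A$ starts on Tuesday or Wednesday. Let $F$ be the face obtained by imposing equality in all of them. This excludes 24 from weeks $D$, since that pattern forces a Monday rest in the next week.

The rosters of $F$ are exactly those with 67 in the unlabelled weeks in which the pattern of every labelled week is allowed by Table 3. Here week $n$ counts as a week $D$ ending on Sunday.

| Week, last rest | Allowed next patterns | $g_1$ | $g_2$ | $g_3$ |
|---|---|---|---|---|
| $A,5$ | 12, 13, 23, 27 | $0$ | $0$ | $0$ |
| $A,6$ | 56 | $\infty$ | $\theta$ | $0$ |
| $A,7$ | 12, 13, 56, 67 | | | |
| $B,2$ | 13 | $\infty$ | $0$ | $0$ |
| $B,3$ | 25, 27 | $\theta$ | $\theta$ | $\mu$ |
| $B,6$ | 25, 27, 34, 56 | $\theta$ | $0$ | $0$ |
| $B,7$ | 25, 27, 34, 56, 67 | | | |
| $C,3$ | 25, 27 | $\theta$ | $\theta$ | $\mu$ |
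| $C,4$ | 25, 27, 34 | $\theta$ | $\mu$ | $\mu$ |
| $C,5$ | 25, 27, 34, 45, 47 | $\theta$ | $\mu$ | $0$ |
| $C,6$ | 25, 27, 34, 45, 47, 57 | $0$ | $0$ | $0$ |
| $C,7$ | the whole menu of $D$ | | | |
| $D,2$ or $D,4$ | 16, 17 | $0$ | $0$ | $0$ |
| $D,5$ | 45, 46, 47 | $\mu$ | $0$ | $0$ |
| $D,7$ | 45, 46, 47, 67 | | | |

*Table 3: Transitions in $F$ and least costs of finishing a block*

*Third step: nonnegativity on $F$.* Continue the labelling indefinitely for this calculation. For a row with last rest before Sunday, let $g_j$ be the least total value of at most $j$ further allowed patterns that finish the block. Thus $g_0=\infty$. For $j\ge1$, $g_j$ is the minimum, over the allowed next patterns, of the value of the pattern plus, unless it contains Sunday, $g_{j-1}$ of the row it leads to.

This recursion and $\mu\le\theta\le2\mu$ give the last three columns. For instance,

$$g_2(C,3)=\min\{\theta,\ \mu+g_1(D,5)\}=\min\{\theta,2\mu\}=\theta.$$

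In a roster of $F$, every block either is a single 67 or lies within the labelled weeks. At most three patterns follow its first one. All entries $g_3$ are nonnegative, so a block of negative weight must start with a pattern of negative value.

The Sunday rows permit only two such starts, 13 in week $B$ and 34 in week $C$. Both have value $-\mu$, and $g_3(B,3)=g_3(C,4)=\mu$. Hence $c^0\ge0$ on $F$.

*Fourth step: lifting.* The roster with 67 in every week lies in $F$, so some $h\in\mathcal K$ has zero set exactly $F$ in $\mathcal P$. As there are finitely many rosters, $c=c^0+Mh$ belongs to $\mathcal K$ for large $M$.

By Table 3, the completions of all blocks of $\mathcal T$ lie in $F$, so their weights remain zero. The completions of $D[45,47]$, $D[25,47]$, $D[27]$ and $D[47]$ also lie in $F$. By (10), the coefficient of $y_{4i,4}$ in $h$ is therefore zero. Thus $c$ has the required coefficients. □

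### The facets

**Theorem 5.3.** *Let $k\ge1$ and $n\ge4k+3$. Let $\gamma_1,\dots,\gamma_k>0$ satisfy $\gamma_{i-1}/\gamma_i\in\{1,2\}$ for $2\le i\le k$. Then some facet inducing inequality $\alpha y+\beta x\le\alpha_0$ of $\mathcal P$ has*

$$\alpha_{4i,4}=\gamma_i\qquad(i=1,\dots,k).$$

*Proof:* Take $c$ from Proposition 5.2. For each $i\ge2$, select $E_i$ if $\gamma_{i-1}=\gamma_i$, and $H_i$ otherwise. By Lemma 5.1, the selected blocks have weight zero under $c$.

Write $c$ as a sum of facet inducing members of $\mathcal K$. Block weights are nonnegative under every summand. Hence each summand gives weight zero to $\mathcal T$ and to the selected blocks.

Some summand $\bar c$ has a negative coefficient on $y_{4,4}$, because $c$ does. Scale it so that this coefficient is $-\gamma_1$. Lemma 5.1 applied to $\bar c$ shows inductively that its coefficient on $y_{4i,4}$ is $-\gamma_i$. The required inequality is $-\bar c\le0$. □

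Let $N(n)$ be the number of facets of $\mathcal P$. Let $\Delta(n)$ be the least number such that every facet is induced by an inequality with integer coefficients of absolute value at most $\Delta(n)$.

**Theorem 5.4.** *For $n\ge7$ and $k=\lfloor(n-3)/4\rfloor$,*

$$2^{k-1}\le N(n)\le2^{O(n)},\qquad 2^{k-1}\le\Delta(n)\le2^{O(n)}.$$

*Proof:* A facet determines its $y$-coefficients up to a positive factor, since (1) generates all equations of $\mathcal P$. The $2^{k-1}$ choices of ratios in Theorem 5.3 therefore give distinct facets. If all ratios equal 2, every integer representation has $\alpha_{4,4}=2^{k-1}\alpha_{4k,4}\ge2^{k-1}$.

For the upper bounds we use a network as in [4, 6]. The state after a week consists of its last rest day and the number of weeks, from 0 to 3, since the last Sunday rest. There are 16 states. Form layers $0,\dots,n$ of states, with an arc for each admissible next pattern. Take one copy for each initial state, require the same state in layer $n$, and join the copies to a source $s$ and a sink $t$. Delete the nodes on no $s$–$t$ path.

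The $s$–$t$ paths correspond to the rosters. Each arc $uw$ carries a 0/1 vector $v_{uw}$ with at most four ones, recording its pattern and the preceding Sunday–Monday variable. A roster is the sum of these vectors along its path. So $\mathcal P$ is a linear image of a unit flow polytope with $O(n)$ inequalities. Distinct facets have distinct faces as preimages, and hence $N(n)\le2^{O(n)}$.

An inequality $c\ge c_0$ is valid for $\mathcal P$ if and only if there are node potentials $\phi$ with

$$\phi_w-\phi_u\le c(v_{uw})\ \text{ for every arc }uw,\qquad c_0\le\phi_t-\phi_s.$$

This system defines a cone in the $O(n)$ unknowns $(c,c_0,\phi)$. Each row has at most six nonzero entries, all $\pm1$. By Cramer's rule and Hadamard's inequality, the cone is generated by integer vectors with entries of absolute value $2^{O(n)}$ (see [10]).

Express a facet inducing inequality, with its potentials, as a positive combination of generators. Every generator used is valid and tight on the facet. At least one is not tight on all of $\mathcal P$, and it induces the same facet. □

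**Corollary 5.5.** *Let $n\ge7$ and $k=\lfloor(n-3)/4\rfloor$. Consider an integral system of inequalities in $(x,y)$ that defines a polytope with integer hull $\mathcal P$, and whose left-hand coefficients have absolute value at most $\delta$. Its Chvátal rank is at least*

$$\frac{k-1-\log_2\delta}{\log_2(14n)}.$$

*This is $\Omega(n/\log n)$ when $\delta$ is polynomially bounded. In particular, the bound applies to the formulation of the Relaxed Rest Shift Subproblem in [3], even after all short facets are added.*

*Proof:* By Carathéodory's theorem, the Chvátal closure needs only cuts that combine at most $14n$ rows. Removing the integer parts of the multipliers leaves a cut that, together with the system, implies the original cut [10, Chapter 23]. One round therefore multiplies the bound on the coefficients by at most $14n$. If $r$ rounds yield $\mathcal P$, then $(14n)^r\delta\ge\Delta(n)\ge2^{k-1}$. □
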